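# A short proof of asymptotic normality for kernel smoothers of longitudinal or functional data under random design

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-weighted averages of repeated measurements are studied under random design, when the expected number of measurements per subject is of smaller order than the inverse bandwidth. The main theorem of Yao (2007) says that smooth functions of such averages are asymptotically normal, with the same bias and variance as for independent data. A short proof is given. One elementary inequality reduces the characteristic function of a subject's total to that of a single measurement. No covariance of totals is computed, and no Lindeberg or Lyapunov condition is checked for them.

The proof uses part of the original hypotheses, together with smoothness of the local first moment and continuity of the local second moment. The original proof uses these two conditions without listing them, and the statement is false if the second is omitted. The argument also gives a corrected two-dimensional theorem, provided the expected number of pairs per subject stays away from zero.

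## 1. Introduction

Longitudinal and functional data consist of several noisy measurements on each of many independent subjects. A kernel smoother pools the measurements taken near a given time. If a subject seldom contributes twice to the smoothing window, dependence within subjects should not affect the limit law.

This local property was used by Staniswalis and Lee [8] and by Lin and Carroll [5]. Yao [9, Theorem 1] formulated it as a limit theorem for general functions of kernel-weighted averages, following the treatment of independent data by Bhattacharya and Müller [2]. Jiang and Wang [3] added covariates, and Zhang and Wang [10] treated local linear estimators in designs ranging from sparse to dense.

The usual proof has two stages. One computes the covariance matrix of a subject's total, and then verifies a central limit condition for these totals. The proof in [9] carries out the first stage, evaluating the within-subject term as a fourfold integral, and appeals to an analogy with [2] for normality. Shimizu [7] carries out both stages for regression estimators, in a wider range of cluster sizes, assuming fourth moments and continuous joint densities of up to four design points.

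In this paper both stages are replaced by the inequality
$$
|F(x+y)-F(x)-F(y)|\le |xy|,\qquad F(x)=e^{\mathrm ix}-1-\mathrm ix .
$$
What remains is one dominated convergence argument for a single measurement and a Cauchy–Schwarz bound for two. Only second moments appear, and the one-dimensional theorem needs no regularity of the joint density of two measurements.

Telescoping the characteristic function of a block in this way is known from stable limit theory. See the proof of Lemma 3.4 in Bartkiewicz, Jakubowski, Mikosch and Wintenberger [1], who trace their method to earlier work of Jakubowski. The contribution here is its use for Yao's theorem. The bias expansion and the delta method are standard and are used as in [9].

Section 2 contains the general results and their proofs. Section 3 applies them to mean estimators. Section 4 shows why the conditions that we make explicit cannot be deleted.

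## 2. General asymptotic results for random design

The data are
$$
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N_i,
$$
with random curves $X_i$ and measurement errors $\varepsilon_{ij}$. Subjects are i.i.d., and we drop the index $i$ for a generic subject. We use only the following features of the design in [9].

**(A1)** $N=N(n)$ is a positive integer-valued random variable with $EN^2=O((EN)^2)$.

**(A2)** Given any possible value of $N$, the times $T_1,\dots,T_N$ are i.i.d. with density $f$, each $(T_j,Y_j)$ has density $g$, and each $(T_j,T_{j'},Y_j,Y_{j'})$ with $j\ne j'$ has density $g_2$. These densities depend neither on the value of $N$ nor on $n$.

Expectations involving one or two specified observations refer to these densities. Normal limits may be degenerate.

We use dominated convergence in Pratt's form [6]: if $u_n\to u$ and $v_n\to v$ almost everywhere, $|u_n|\le v_n$, and $\int v_n\to\int v<\infty$, then $\int u_n\to\int u$.

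**Lemma 1.** *For each $n$, let $w_1,\dots,w_n$ be i.i.d. copies of an integrable variable $w=\sum_j z_j$, a sum of a finite random number of real random variables. Suppose that, for some $v\ge0$,*
$$
\text{(i) } nE\sum_jF(z_j)\to-\frac v2,\qquad
\text{(ii) } nE\sum_{j<j'}|z_jz_{j'}|\to0,\qquad
\text{(iii) } n(Ew)^2\to0 .
$$
*Then $E\exp\{\mathrm i\sum_{i=1}^n(w_i-Ew)\}\to e^{-v/2}$.*

**Proof.** We have $F(x+y)-F(x)-F(y)=(e^{\mathrm ix}-1)(e^{\mathrm iy}-1)$, which has modulus at most $|xy|$. By induction,
$$
\Big|F(w)-\sum_jF(z_j)\Big|\le\sum_{j<j'}|z_jz_{j'}| .
$$
Hence (i) and (ii) give $Ee^{\mathrm iw}=1+\mathrm iEw-v/(2n)+o(1/n)$. By (iii), $1+\mathrm iEw=e^{\mathrm iEw}+o(1/n)$. Multiplying by $e^{-\mathrm iEw}$, which tends to 1, gives $Ee^{\mathrm i(w-Ew)}=1-v/(2n)+o(1/n)$. Take the $n$th power. $\square$

### 2.1. Asymptotic normality of the one-dimensional smoother

Fix an interior time point $t$, integers $0\le\nu<k$, and a Borel function $\psi=(\psi_1,\dots,\psi_l)^T:\mathbb R^2\to\mathbb R^l$.

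**(B1)** $f$ is bounded near $t$, and $g(\cdot,y)$ is continuous at $t$ for every $y$.

**(B2)** $K_1$ has compact support, $\|K_1\|^2=\int K_1^2<\infty$, and $K_1$ is of order $(\nu,k)$:
$$
\int u^jK_1(u)\,du=\begin{cases}0,&0\le j<k,\ j\ne\nu,\\(-1)^\nu\nu!,&j=\nu,\end{cases}
\qquad\quad \int u^kK_1(u)\,du\neq0 .
$$

**(B3)** The bandwidth satisfies $b\to0$, $n(EN)b^{\nu+1}\to\infty$, $b\,EN\to0$ and $n(EN)b^{2k+1}\to d^2$, where $0\le d<\infty$.

**(B4)** $\psi(\cdot,y)$ is continuous at $t$ for every $y$.

**(B5)** The local moments
$$
M(u)=\int\psi(u,y)g(u,y)\,dy,\qquad q(u)=\int|\psi(u,y)|^2g(u,y)\,dy
$$
are finite near $t$, $M$ is $k$ times differentiable at $t$, and $q$ is continuous at $t$.

Conditions (B1)–(B4) follow from (B1.1)–(B4.2) of [9]. Condition (B5) is used there without being listed. The derivatives of $M$ occur in the statement of the theorem, and continuity of the second moment is used to evaluate the term $Q_1$ in its proof. Example 1 below shows that this continuity cannot be deleted.

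Define
$$
\Psi_n=\frac1{n(EN)b^{\nu+1}}\sum_{i=1}^n\sum_{j=1}^{N_i}\psi(T_{ij},Y_{ij})K_1\Big(\frac{t-T_{ij}}b\Big),\tag{1}
$$
$$
\boldsymbol\mu=M^{(\nu)}(t),\qquad
B=\frac{(-1)^k}{k!}M^{(k)}(t)\int u^kK_1(u)\,du,\qquad
\Sigma=\|K_1\|^2\int(\psi\psi^Tg)(t,y)\,dy .
$$
Let $H:\mathbb R^l\to\mathbb R$ be Borel and differentiable at $\boldsymbol\mu$, with gradient $DH(\boldsymbol\mu)$. Put $\bar N=n^{-1}\sum_iN_i$.

**Theorem 1.** *Assume (A1), (A2) and (B1)–(B5). In the case where $\nu\ge1$, $d=0$ and $H$ is not affine, assume also that $n(EN)b^{2\nu+1}\to\infty$. Then*
$$
\sqrt{n\bar Nb^{2\nu+1}}\,\big[H(\Psi_n)-H(\boldsymbol\mu)\big]\xrightarrow{\mathcal D}
\mathcal N\big(d\,DH(\boldsymbol\mu)^TB,\ DH(\boldsymbol\mu)^T\Sigma\,DH(\boldsymbol\mu)\big).
$$

This is the conclusion of [9, Theorem 1]. The kernel there is declared nonnegative, which forces $\nu=0$, so the extra rate condition does not arise. For signed kernels it cannot be deleted (Example 2).

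**Proof.** Fix $c\in\mathbb R^l$ and put
$$
Z_j=c^T\psi(T_j,Y_j)K_1\Big(\frac{t-T_j}b\Big),\qquad r_n=\sqrt{n(EN)b},\qquad a_n=r_nb^\nu .
$$
By (B3), $r_n\to\infty$. We apply Lemma 1 to $z_j=Z_j/r_n$, $j\le N$, for which $\sum_iw_i=a_nc^T\Psi_n$.

*One measurement.* Let $\rho$ be bounded, Borel and continuous at 0, and let $\delta_n\to0$. With $\zeta_n=c^T\psi(t-bu,y)K_1(u)$, we have
$$
b^{-1}E\big[Z_1^2\rho(\delta_nZ_1)\big]
=\iint\zeta_n^2\,\rho(\delta_n\zeta_n)\,g(t-bu,y)\,dy\,du
\longrightarrow\rho(0)\,c^T\Sigma c.\tag{2}
$$
Indeed, the integrand converges pointwise and is bounded by a constant times $K_1^2(u)\,(|\psi|^2g)(t-bu,y)$. The integral of this last function is $\int K_1^2(u)q(t-bu)\,du$. It tends to $\|K_1\|^2q(t)$, the integral of the pointwise limit, so dominated convergence applies.

Taking $\rho(x)=F(x)/x^2$, $\rho(0)=-\frac12$ and $\delta_n=1/r_n$ gives (i), with $v=c^T\Sigma c$. Taking $\rho=1$ gives $EZ_1^2=O(b)$.

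*Two measurements.* Let $I_j$ be the indicator that $(t-T_j)/b$ lies in the support of $K_1$. Then $Z_j=Z_jI_j$ and $p=EI_j=O(b)$. By Cauchy–Schwarz and (A2),
$$
E|Z_1Z_2|\le E[Z_1^2I_2],\qquad (EZ_1)^2\le p\,EZ_1^2=O(b^2).
$$
By (A1), the quantities in (ii) and (iii) are $O(EN/b)$ times the respective left sides. Since $b\,EN\to0$, (iii) holds. If $T_2$ is independent of $(T_1,Y_1)$, then $E[Z_1^2I_2]=p\,EZ_1^2=O(b^2)$, and (ii) holds too. This covers the usual model, in which times are drawn independently of curves and errors.

Otherwise there are Borel sets $A,A'$ with $\eta=\operatorname{cov}(1_A(T_1,Y_1),1_{A'}(T_2))\ne0$. We use the averaging argument familiar from exchangeable sequences. Given $N=m\ge2$, (A2) yields
$$
|\eta|=\Big|\operatorname{cov}\Big(1_A(T_1,Y_1),\ \frac1{m-1}\sum_{j=2}^m1_{A'}(T_j)\Big)\Big|\le\frac1{\sqrt{m-1}}.\tag{3}
$$
Thus $N\le1+\eta^{-2}$ for all $n$, and (ii) follows from
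$$
E[Z_1^2I_2]\le E\big[Z_1^2;\,Z_1^2>b^{-1/2}\big]+b^{-1/2}p^2=o(b).\tag{4}
$$
Here we used (2) with $\rho(x)=1\{|x|>1\}$ and $\delta_n=b^{1/4}$.

Since $c$ is arbitrary, Lemma 1 and Lévy's continuity theorem give
$$
a_n(\Psi_n-E\Psi_n)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma).\tag{5}
$$

*Bias and delta method.* By Taylor's formula and (B2),
$$
E\Psi_n=b^{-\nu}\int M(t-bu)K_1(u)\,du=\boldsymbol\mu+b^{k-\nu}(B+o(1)).
$$
As $a_nb^{k-\nu}\to d$, we obtain $a_n(\Psi_n-\boldsymbol\mu)\xrightarrow{\mathcal D}\mathcal N(dB,\Sigma)$. An affine $H$ can be applied directly. Otherwise the delta method applies because $a_n\to\infty$, which is automatic if $\nu=0$ or $d>0$ and is assumed in the remaining case. Finally, $\operatorname{var}(\bar N/EN)=O(1/n)$ by (A1), so Slutsky's theorem replaces $EN$ by $\bar N$ in $a_n$. $\square$

### 2.2. Asymptotic normality of the two-dimensional smoother

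The same proof applies to pairs of measurements. Fix an interior point $(s,t)$, integers $0\le\nu<k$, and a Borel function $\phi:\mathbb R^4\to\mathbb R^l$. Put $\Lambda=E[N(N-1)]$.

**(A3)** $EN^4=O((EN^2)^2)$ and $\liminf\Lambda>0$. Given $N$, all ordered triples of distinct observations have one joint law, which depends neither on $N$ nor on $n$.

**(C1)** $f$ is bounded near $s$ and $t$, and $g_2(\cdot,\cdot,y_1,y_2)$ is continuous at $(s,t)$ for all $y_1,y_2$.

**(C2)** $K_2$ is square integrable with compact support. For multi-indices $\alpha$ with $|\alpha|<k$ and $|\alpha|\ne\nu$, the following moments vanish:
$$
\kappa_\alpha=\frac{(-1)^{|\alpha|}}{\alpha_1!\,\alpha_2!}\iint u^{\alpha_1}v^{\alpha_2}K_2(u,v)\,du\,dv .
$$

**(C3)** $h\,EN^2\to0$, $n(EN^2)h^{\nu+2}\to\infty$ and $n\Lambda h^{2k+2}\to d^2$, where $0\le d<\infty$.

**(C4)** $\phi(\cdot,\cdot,y_1,y_2)$ is continuous at $(s,t)$ for all $y_1,y_2$.

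**(C5)** Near $(s,t)$, the function $M_2=\iint\phi\,g_2\,dy_1dy_2$ is $C^k$ and the function $\iint|\phi|^2g_2\,dy_1dy_2$ is finite. The latter is continuous at $(s,t)$.

Define
$$
\Phi_n=\frac1{n\Lambda h^{\nu+2}}\sum_{i=1}^n\sum_{j\ne j'}\phi(T_{ij},T_{ij'},Y_{ij},Y_{ij'})K_2\Big(\frac{s-T_{ij}}h,\frac{t-T_{ij'}}h\Big),
$$
$$
\mathbf m=\sum_{|\alpha|=\nu}\kappa_\alpha\partial^\alpha M_2(s,t),\qquad
\Gamma=\sum_{|\alpha|=k}\kappa_\alpha\partial^\alpha M_2(s,t),
$$
$$
\Omega=\begin{cases}
\displaystyle\|K_2\|^2\iint(\phi\phi^Tg_2)(s,t,y_1,y_2)\,dy_1dy_2,&s\ne t,\\[2mm]
\displaystyle\frac12\int_{\mathbb R^4}\chi\chi^T\,g_2(t,t,y_1,y_2)\,du\,dv\,dy_1dy_2,&s=t,
\end{cases}
$$
where $\chi=K_2(u,v)\phi(t,t,y_1,y_2)+K_2(v,u)\phi(t,t,y_2,y_1)$. Let $H$ be Borel and differentiable at $\mathbf m$.

**Theorem 2.** *Assume (A1)–(A3) and (C1)–(C5). In the case where $\nu\ge1$, $d=0$ and $H$ is not affine, assume also that $n\Lambda h^{2\nu+2}\to\infty$. Then*
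$$
\sqrt{n\Lambda h^{2\nu+2}}\,\big[H(\Phi_n)-H(\mathbf m)\big]\xrightarrow{\mathcal D}
\mathcal N\big(d\,DH(\mathbf m)^T\Gamma,\ DH(\mathbf m)^T\Omega\,DH(\mathbf m)\big).
$$

**Proof.** Since $N^2\le1+2N(N-1)$, (A3) gives $EN^2=O(\Lambda)$. Hence $r_n=\sqrt{n\Lambda h^2}\to\infty$. Let $Z_{jj'}$ be $c^T$ times the $(j,j')$ summand in $\Phi_n$, and put $W_{jj'}=Z_{jj'}+Z_{j'j}$. We apply Lemma 1 to the terms $W_{jj'}/r_n$ with $j<j'$.

The counterpart of (2) is
$$
\frac1{2h^2}E\big[W_{12}^2\,\rho(\delta_nW_{12})\big]\to\rho(0)\,c^T\Omega c.\tag{6}
$$
For $s\ne t$, the variables $Z_{12}$ and $Z_{21}$ have the same law, and for large $n$ at most one is nonzero. The left side is then $h^{-2}E[Z_{12}^2\rho(\delta_nZ_{12})]$. The proof of (2) applies after substituting $(T_1,T_2)=(s-hu,t-hv)$.

For $s=t$, make the same substitution. Then $W_{12}\to c^T\chi$ pointwise, and $W_{12}^2\le2Z_{12}^2+2Z_{21}^2$. Both terms are dominated as in (2), because $g_2(u,v,y_1,y_2)=g_2(v,u,y_2,y_1)$. This symmetry holds almost everywhere by (A2), and hence, by (C1), at $u=v=t$ for almost all $(y_1,y_2)$. This proves (6), which gives (i) and $EW_{12}^2=O(h^2)$.

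Let $K_2$ vanish outside $[-R,R]^2$, and let $I_j$ indicate that $T_j$ is within $Rh$ of $s$ or $t$. Then $p=EI_j=O(h)$ and $(EW_{12})^2\le p^2EW_{12}^2$. So the quantity in (iii) is $O(\Lambda h^2)\to0$.

Of two distinct pairs, each contains an index outside the other. By Cauchy–Schwarz, the quantity in (ii) is therefore at most
$$
\frac{EN^4}{\Lambda h^2}E[W_{12}^2I_3]=O\Big(\frac{EN^2}{h^2}\Big)E[W_{12}^2I_3].
$$
If $T_3$ is independent of the first two observations, this is $O(h\,EN^2)\to0$. Otherwise, averaging over $T_3,\dots,T_m$ as in (3) shows that $N$ is uniformly bounded. As in (4), we then have $E[W_{12}^2I_3]\le o(h^2)+h^{-1/2}p^3=o(h^2)$, which suffices.

Thus $r_nh^\nu(\Phi_n-E\Phi_n)\xrightarrow{\mathcal D}\mathcal N(0,\Omega)$. Taylor's formula gives $E\Phi_n=\mathbf m+h^{k-\nu}(\Gamma+o(1))$, and $H$ is applied as before. $\square$

**Remark.** Theorem 2 is a corrected form of [9, Theorem 2], and the printed form is not claimed. Besides (C5) and the rate condition for signed kernels, the differences are as follows.

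- The normalization in [9] has $\bar N(\bar N-1)$ in place of $\Lambda$. If the law of $N$ is fixed, this converges to $\Lambda-\operatorname{var}N$, so the two are not interchangeable in general.
- At $s=t$, the terms $(j,j')$ and $(j',j)$ fall in the same window. For symmetric $\phi$ and $K_2$, this doubles the variance given in [9].
- We impose the kernel conditions on each monomial and use the Taylor coefficients $1/(\alpha_1!\alpha_2!)$. For a nonnegative kernel that is even in each coordinate, the centering and bias agree with [9].
- We add $\liminf\Lambda>0$. This holds whenever $P(N\ge2)$ stays away from zero.

## 3. Applications to mean estimators for functional or longitudinal data

Write $f(u)=\int g(u,y)\,dy$, and let $\mu(u)$ and $V(u)$ be the mean and variance of the density $g(u,\cdot)/f(u)$. Let $\hat\mu_{\rm N}(t)$ and $\hat\mu_{\rm L}(t)$ be the Nadaraya–Watson and local linear estimators with weights $K_1((t-T_{ij})/b)$. Put $\sigma_K^2=\int u^2K_1(u)\,du$. We recover the limits in [9, Section 3.1].

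**Corollary 1.** *Assume (A1), (A2) and (B1)–(B3) with $\nu=0$ and $k=2$. Suppose that $f(t)>0$, that $f$ and $\mu$ are twice differentiable at $t$, and that $V$ is finite and continuous at $t$. With $\tau^2=V(t)\|K_1\|^2/f(t)$,*
$$
\sqrt{n\bar Nb}\,[\hat\mu_{\rm N}(t)-\mu(t)]\xrightarrow{\mathcal D}
\mathcal N\Big(\frac{d\sigma_K^2}2\Big[\mu''(t)+\frac{2\mu'(t)f'(t)}{f(t)}\Big],\ \tau^2\Big),
$$
$$
\sqrt{n\bar Nb}\,[\hat\mu_{\rm L}(t)-\mu(t)]\xrightarrow{\mathcal D}
\mathcal N\Big(\frac{d\sigma_K^2}2\mu''(t),\ \tau^2\Big).
$$

**Proof.** The hypotheses give (B4) and (B5) for every $\psi$ that is affine in $(u,y)$. The first limit is Theorem 1 with $\psi=(y,1)^T$ and $H(x_1,x_2)=x_1/x_2$.

For the second, let $S_j$ and $R_j$ be the averages (1) with $\nu=0$ and kernel $u^jK_1(u)$, for $\psi=1$ and $\psi=y-\mu(t)-\mu'(t)(u-t)$ respectively. The normal equations give
$$
\hat\mu_{\rm L}(t)-\mu(t)=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2}.
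$$
The proof of (5) did not use the order of the kernel. So each average is within $O_p(1/r_n)$ of its mean, where $r_n=\sqrt{n(EN)b}$. Also $ES_j\to f(t)\int u^jK_1(u)\,du$ and $ER_j=O(b^2)=O(1/r_n)$. Hence $\hat\mu_{\rm L}(t)-\mu(t)=R_0/f(t)+o_p(1/r_n)$. Apply Theorem 1 to $R_0$, for which $M(t)=0$, $M''(t)=f(t)\mu''(t)$ and $q(t)=f(t)V(t)$. $\square$

## 4. Discussion

In the proof of Theorem 1, within-subject dependence enters only through the bound on $E|Z_1Z_2|$. The proof does not use the fourth moment condition on $N$ in [9], the continuity of $g_2$, or any uniformity in $y$. On the other hand, neither the continuity of $q$ nor the rate condition for signed kernels can be deleted.

**Example 1 (continuity of $q$).** Take $N=1$, $t=0$, $K_1=\frac121_{[-1,1]}$, $b=n^{-1/5}$, $\psi=y^5$ and $H(x)=x$. Let $T,\varepsilon,\xi$ be independent, with $T$ uniform on $[-1,1]$, $\varepsilon$ standard normal with density $\varphi$, and $\xi$ symmetric with $P(|\xi|>x)=x^{-8}$ for $x\ge1$. Put
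$$
X(u)=\xi\,\theta(\xi^2u),\qquad\theta(x)=xe^{-x^2}.
$$
Both $|X'|^2$ and $|X''|$ are bounded by a constant times the integrable variable $\xi^6$. By dominated convergence, $g(u,y)=\frac12E\varphi(y-X(u))$, its second derivative in $u$, and $g_2$ are continuous in time, uniformly in the measurements. All numbered hypotheses of [9, Theorem 1] hold. Moreover $M\equiv0$, and $q(u)$ is finite for every $u$, since $X(u)$ is a bounded variable for each fixed $u$.

The normalized statistic is $\sum_ix_i$, with independent symmetric terms $x_i=b^2Y_i^5K_1(T_i/b)$. The event
$$
b/2\le|T|\le b,\qquad1\le b\xi^2\le2,\qquad|\varepsilon|\le1
$$
has probability $c_1b^5=c_1/n$. On it the corresponding term has modulus at least $c_2b^{-1/2}$ for large $n$, where $c_1,c_2>0$ are constants. Lévy's inequality for independent symmetric variables states that $P(\max_i|x_i|>x)\le2P(|\sum_ix_i|>x)$ [4, Proposition 2.3]. It follows that the statistic is not tight.

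**Example 2 (the rate for signed kernels).** Take $N=1$, $T$ uniform, $\psi=1$, a kernel of order $(1,3)$, and $b=n^{-1/3}$. Then (B3) holds with $d=0$, while $nb^3=1$ and $\boldsymbol\mu=0$. The affine case of Theorem 1 gives $\Psi_n\xrightarrow{\mathcal D}\mathcal N(0,\Sigma)$ with $\Sigma>0$. For $H(x)=x^2$, the limit is therefore $\Sigma$ times a chi-squared variable with one degree of freedom, which is not normal.
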